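# Minimax Speed of Rating Aggregation under Herding Effects When Reviews Help on Average: A Transition at Five Rating Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A rating system displays a summary of past ratings, and new raters are influenced by it. We determine how fast any aggregation rule can recover the ground-truth collective opinion under this feedback. We use the herding model of Xie et al., with a fixed number $M$ of rating levels and herding strength $\gamma<1$. We assume only that reading reviews does not increase the users' *expected* distance from the truth. Distance is measured in a norm that the operator does not know and that may vary across products.

Up to logarithmic factors, the minimax error after $n$ ratings has order $\min\{1,\sqrt{(1-\gamma)^{-\kappa}/n}\}$. Here $\kappa=2$ for two or three levels, $\kappa=5/2$ for four levels, and $\kappa=3$ for five or more. From five levels on, a recency aware weighted average tuned to $\gamma$ attains this rate, so no rule improves on its exponent. With three or four levels, every weighted average with predetermined weights is polynomially slower than a nonlinear, computationally expensive rule that we construct. The same transition holds for regret against an unknown deterministic truth and norm, with no assumption on the raters. The lower bounds for all rules with $\kappa>2$ do not cover the stronger assumption that reviews help on every sample path.

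## 1 Introduction

Online rating systems estimate what a population thinks of a product, and they publish the estimate while it is being formed. Randomized experiments show that the published estimate changes later ratings [2, 3]. The aggregation rule therefore influences the data it receives.

Xie et al. [1] model this loop as follows. A user forms an initial opinion from the display and a shortlist of reviews. She then rates by mixing that opinion, with weight $\gamma$, with her own. They prove that a large class of weighted averages converges, provided the initial opinion is never farther from the truth than the display is, in some unspecified norm. For a linear special case they bound the speed, and they find numerically that extra weight on recent ratings helps. Their goal is to make convergence as fast as possible.

Two examples show why we study this goal under an averaged form of their assumption.

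**Example 1 (Accuracy on every path).** Suppose 60% of users like a product and the display happens to show 60%. The pathwise assumption then forces the initial opinion to be exactly 60%. Any shortlist of reviews that moves the opinion violates it.

**Example 2 (Accuracy on average).** Suppose a user adopts the opinion that minimizes her expected distance from the truth, given the display and the reviews. She is sometimes misled. Since she could have copied the display, her expected error is at most that of the display.

For reviews that help on average, we ask: *(1) What is the fastest convergence that any aggregation rule can guarantee? (2) When does weighting by recency achieve it? (3) When it does not, which rule does?* The answers depend on the length of the rating scale. We contribute the following.

- We determine the minimax error for every fixed $M$, up to logarithmic factors, when the norm is unknown and may vary across products. The number of ratings needed scales as $(1-\gamma)^{-2}$ for $M\le3$, as $(1-\gamma)^{-5/2}$ for $M=4$, and as $(1-\gamma)^{-3}$ for $M\ge5$.
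- The lower bounds hold for all rules, including nonlinear and randomized ones. They hold even if the norm is known up to relative error $O(1-\gamma)$.
- We show that the best predetermined weights have exponent 3 for every $M\ge3$. For $M=3,4$ we obtain the smaller optimal exponent with a rule that knows the horizon but neither $\gamma$ nor the norm.
- With no assumption on the raters, we show that the minimax regret of the display relative to the crowd is $n^{1/2}$, $n^{3/5}$ and $n^{2/3}$ in the same three regimes, up to logarithmic factors.

Section 2 gives the model and Section 3 the results. Section 4 reviews earlier work and Section 5 concludes. All proofs are in the appendix.

## 2 Model

### 2.1 Rating Under Herding Effects

Ratings take values in $\{1,\dots,M\}$, where $M\ge2$. Let $\mathcal O\subset\mathbb R^M$ be the probability simplex, with vertices $e_m$ and center $o$. Let $V=\{u:\sum_m u_m=0\}$, and write $|\cdot|$ for the Euclidean norm.

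Before the first rating, an *environment* draws a ground-truth opinion $\alpha\in\mathcal O$, a norm $\|\cdot\|$ on $V$, and any other hidden variables. This draw can be read as picking a product from a catalog, and it may be deterministic. We fix the scale of the norm by requiring $\|u\|\le|u|$.

After $i\ge0$ ratings the system displays $\beta_i\in\mathcal O$. Users form an initial opinion $\theta_i\in\mathcal O$, which may depend arbitrarily on the hidden variables and on the ratings and displays so far. Given all of these, the next rating $R_{i+1}$ has law
$$p_i=\gamma\theta_i+(1-\gamma)\alpha .$$
We take $\gamma\in[0,1)$ and write $\varepsilon=1-\gamma$.

**Assumption 1 (Reviews help on average).** For $0\le i<n$, we have $\mathbb E\|\theta_i-\alpha\|\le\mathbb E\|\beta_i-\alpha\|$.

The expectations include the draw of the product. The assumption gives
$$\mathbb E\|p_i-\alpha\|\le\gamma\,\mathbb E\|\beta_i-\alpha\|. \tag{1}$$
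The *pathwise* assumption of [1] is the same inequality without expectations. Their convention $\theta_0=\alpha$ is allowed here but not required. Their time-varying strengths $\gamma_i\le\gamma$ are covered by replacing $\theta_i$ with $\alpha+(\gamma_i/\gamma)(\theta_i-\alpha)$.

### 2.2 Aggregation Rules

A *rule* chooses each $\beta_i$ as a function of $R_1,\dots,R_i$ and an independent random seed. It may depend on $M$, $n$ and $\gamma$. A *weighted average* is a rule of the form
$$\beta_i=\frac{\sum_{j\le i}w_je_{R_j}}{W_i},\qquad W_i=\sum_{j\le i}w_j\qquad(i\ge1),$$
with predetermined weights $w_1>0$ and $w_j\ge0$. We put $\tilde w_i=w_i/W_i$. The *minimax error* is
$$\mathcal E_M(n,\gamma)=\inf_{\text{rules}}\ \sup_{\text{environments}}\ \mathbb E\|\beta_n-\alpha\|,$$
where the supremum is over environments that satisfy Assumption 1 against the rule.

Throughout, $n\ge2$, and $c,C$ denote positive constants that depend only on $M$.

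## 3 Theoretical Analysis and Implications

We first state the minimax speed. We then study weighted averages, give a faster rule for short scales, and bound all rules from below. Finally, we remove Assumption 1.

### 3.1 The Minimax Speed of Convergence

Define
$$\kappa_M=\begin{cases}2,&M=2,3,\\ 5/2,&M=4,\\ 3,&M\ge5,\end{cases}\qquad \Delta=\min\Big\{1,\frac1{\sqrt{\varepsilon^{\kappa_M}n}}\Big\}.$$

**Theorem 1.** *For all $\gamma\in[0,1)$ and $n\ge2$,*
$$\begin{aligned}
c\Delta&\le\mathcal E_M(n,\gamma)\le C\Delta\sqrt{\ln n}&&\text{if }M\le4,\\
c\Delta/\sqrt{\ln(e/\varepsilon)}&\le\mathcal E_M(n,\gamma)\le C\Delta&&\text{if }M=5,\\
c\Delta&\le\mathcal E_M(n,\gamma)\le C\Delta&&\text{if }M\ge6.
\end{aligned}$$

Thus, in the worst case, herding multiplies the number of ratings needed by about $\varepsilon^{-\kappa_M}$. The exponent stops growing at the five-star scale. Theorem 1 follows from Theorems 2, 4 and 5, together with the trivial bound $\|\beta_n-\alpha\|\le\sqrt2$.

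### 3.2 Weighted Averages

**Theorem 2.** *Suppose Assumption 1 holds, and let $w_i=i^q$ with $q=3/\varepsilon-1$. Then $\mathbb E\|\beta_n-\alpha\|\le6/\sqrt{\varepsilon^3n}$ for every $M$.*

These are the recency aware weights of [1]. Bounds of this form are familiar in stochastic approximation [7, 8], and we include the short proof. Other weights do no better.

**Theorem 3.** *Let $M\ge3$ and $\gamma\ge1/2$. There is an environment with deterministic $\alpha$, satisfying the pathwise assumption in the maximum norm, in which every weighted average has*
$$\mathbb E\|\beta_n-\alpha\|_\infty\ge c\min\{1,1/\sqrt{\varepsilon^3n}\}.$$

Near a corner of the norm, sampling noise of either sign increases the distance from the truth. Herding turns this increase into a lasting bias.

### 3.3 A Faster Rule for Short Scales

Let $\nu=\max\{M-3,0\}/2$, so that $2+\nu=\kappa_M$ for $M\le5$.

**Theorem 4.** *There is a deterministic rule, depending only on $M$ and $n$, such that for arbitrary rating laws $p_i$ and every $t\in(0,1]$,*
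$$\mathbb E\sum_{i<n}\Big[(1-t/2)\|\beta_i-\alpha\|-\|p_i-\alpha\|\Big]\le C\sqrt{t^{-\nu}\,n\ln n}. \tag{2}$$
*Under Assumption 1 it satisfies*
$$\mathbb E\|\beta_n-\alpha\|\le\frac1n\sum_{i<n}\mathbb E\|\beta_i-\alpha\|\le C\sqrt{\frac{\ln n}{\varepsilon^{2+\nu}n}}. \tag{3}$$
*If the norm is fixed and known exactly, a rule tailored to it achieves both bounds with $\nu=0$ for every $M$.*

The rule keeps a finite family of tests. Each test looks for a systematic drift of the ratings away from the display, and the display is chosen so that no test accumulates much evidence. The main step is to show that few tests suffice to represent the gradient of every norm (Lemma 1). The rule is not computationally efficient.

Inequality (2) also covers misbehaving ratings. If $k$ fixed positions carry arbitrary ratings and (1) holds at the others, the bound in (3) grows by at most $2\sqrt2\,k/(\varepsilon n)$.

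### 3.4 A Limit for All Rules

Let $N_M$ equal $1$ for $M\le3$, $\varepsilon^{-1/2}$ for $M=4$, $\varepsilon^{-1}/\ln(e/\varepsilon)$ for $M=5$, and $\varepsilon^{-1}$ for $M\ge6$.

**Theorem 5.** *For every $M$, $\gamma$ and $n$ there is an environment, with random truth and norm, that satisfies Assumption 1 against every rule and in which every rule has*
$$\mathbb E\|\beta_n-\alpha\|\ge c\min\Big\{1,\sqrt{\frac{N_M}{\varepsilon^2n}}\Big\}.$$
*All norms drawn by this environment are within relative error $32\varepsilon$ of one fixed norm.*

The construction explains the number five. The simplex has $M-1$ dimensions. One hides the truth. A second runs across a sharp valley of the norm, whose floor has small unknown ripples. In the remaining $M-3$ dimensions the crowd's opinion performs a random walk of about $1/\varepsilon$ steps.

At each new site of the walk, the crowd sits on the valley floor and the system needs about $\varepsilon^{-2}$ ratings to find it. During that time the crowd is more accurate than the display, yet it reveals nothing about the hidden coordinate. The walk visits about $\varepsilon^{-1/2}$ sites in one dimension, and nearly $\varepsilon^{-1}$ sites in two or more.

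### 3.5 Rating Without Any Assumption

The transition does not require a random norm. Define the minimax regret
$$\mathcal R_M(n)=\inf_{\text{rules}}\ \sup\ \mathbb E\sum_{i<n}\big(\|\beta_i-\alpha\|-\|p_i-\alpha\|\big).$$
Here the supremum is over deterministic $\alpha$, deterministic norms with $\|u\|\le|u|$, and arbitrary rating laws $p_i$, which may react to the displays. The regret measures how much less accurate the display is than the crowd.

**Theorem 6.** *For every $M$,*
$$c\,n^{1-1/\kappa_M}/\sqrt{\ln n}\le\mathcal R_M(n)\le C\,n^{1-1/\kappa_M}\sqrt{\ln n}.$$
*For every $M$, an exponential moving average with step $n^{-2/3}$ has regret at most $3n^{2/3}$.*

So weighting by recency again has the optimal exponent from five levels on.

## 4 Related Work

Herding in online feedback was demonstrated by Salganik et al. [2] and Muchnik et al. [3]. Vives [4] and Acemoglu et al. [5] study the speed of learning by Bayesian agents in specified models. The closest work is that of Xie et al. [1], from which we take the model and the weights $i^q$. It does not give lower bounds or consider rules other than weighted averages.

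Weighted averaging is a form of contractive stochastic approximation. The decomposition used for Theorem 2 goes back at least to Tsitsiklis [6], and finite-sample bounds were given by Wainwright [7] and Chen et al. [8]. The bias in Theorem 3 is related to the overestimation that Li et al. [9] use in their lower bound for Q-learning. Cubic lower bounds for stochastic nonexpansive fixed-point problems are known in dimensions that grow with the accuracy; see [10, 11]. The exponent 2 follows from a standard two-point argument, as in [12]. Theorem 5 obtains larger exponents in fixed dimension and for all rules, under contraction in expectation. Fixed points under unknown norms from structured families, with exact evaluations, are studied in [13, 14].

The rule of Theorem 4 uses defensive forecasting [15, 16], which Perdomo [17] applied to forecasts that influence their outcomes. We combine it with chaining, whose use in sequential prediction goes back to [18]. A plain $\varepsilon$-net of norms has logarithmic size of order $\varepsilon^{-(M-2)/2}$ [20], which would give only the exponents $5/2$ and $3$ for $M=3$ and $M=4$. Lemma 1 saves a factor $\varepsilon^{-1/2}$ by approximating slices of the dual ball [19]. The ripples in Theorem 5 are the perturbations familiar from entropy bounds for convex functions [20]. The new element there is the random walk that forces the display to visit them.

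## 5 Conclusion

When reviews help on average and the norm is unknown, the cost of herding depends on the length of the rating scale. Recency aware averaging has the optimal exponent for five or more levels, and it does not for three or four.

Logarithmic gaps remain in Theorem 1 for $M\le5$, and we do not give an efficient version of the faster rule. The environments that force exponents above 2 violate the pathwise assumption of [1], so we make no optimality claim for weighted averages under that assumption.

## References

1. H. Xie, M. Zhong, D. Lian, Z. Wang, E. Chen. Analytical and empirical study of herding effects in recommendation systems. arXiv:2408.10895, 2024.
2. M. Salganik, P. Dodds, D. Watts. Experimental study of inequality and unpredictability in an artificial cultural market. *Science* 311, 2006.
3. L. Muchnik, S. Aral, S. Taylor. Social influence bias: a randomized experiment. *Science* 341, 2013.
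4. X. Vives. How fast do rational agents learn? *Review of Economic Studies* 60, 1993.
5. D. Acemoglu, A. Makhdoumi, A. Malekian, A. Ozdaglar. Learning from reviews: the selection effect and the speed of learning. *Econometrica* 90, 2022.
6. J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.
7. M. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.
8. Z. Chen, S. Maguluri, S. Shakkottai, K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. NeurIPS, 2020.
9. G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research* 72, 2024.
10. M. Bravo, J. P. Contreras. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338, 2024.
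11. J. Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.
12. Y. Shehu. Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295, 2026.
13. I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.
14. C. Daskalakis, G. Farina, B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.
15. V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
16. S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences* 74, 2008.
17. J. C. Perdomo. Revisiting the predictability of performative, social events. arXiv:2503.11713, 2025.
18. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Annals of Statistics* 27, 1999.
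19. E. Bronshteyn, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16, 1975.
20. E. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 1976.

## Appendix A Technical Proofs

### Proof of Theorem 2

Comparing $W_i$ with an integral gives
$$\frac{q+1}{i+q+1}\le\tilde w_i\le\frac{q+1}{i}.$$
Write $\beta_i-\alpha=A_i+Z_i$, where
$$A_i=\sum_{j\le i}\frac{w_j}{W_i}(p_{j-1}-\alpha),\qquad Z_i=\sum_{j\le i}\frac{w_j}{W_i}(e_{R_j}-p_{j-1}).$$
The terms of $Z_i$ are martingale differences and the weights increase, so $\mathbb E|Z_i|^2\le\sum_{j\le i}w_j^2/W_i^2\le\tilde w_i$. By (1), $a_i=\mathbb E\|A_i\|$ satisfies
$$a_{i+1}\le(1-\varepsilon\tilde w_{i+1})a_i+\tilde w_{i+1}\sqrt{(q+1)/i}.$$

We claim that $a_i\le K/\sqrt i$, where $K=2\sqrt{q+1}/\varepsilon$. For $i\le2(q+1)$ this follows from $a_i\le\sqrt2$. For $i\ge q+1$ we have $\varepsilon\tilde w_{i+1}\ge\varepsilon(q+1)/(3i)=1/i$, so by induction
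$$a_{i+1}\le\Big(1-\frac{\varepsilon\tilde w_{i+1}}2\Big)\frac K{\sqrt i}\le\Big(1-\frac1{2i}\Big)\frac K{\sqrt i}\le\frac K{\sqrt{i+1}}.$$
Hence $\mathbb E\|\beta_n-\alpha\|\le(K+\sqrt{q+1})/\sqrt n\le3\sqrt3/\sqrt{\varepsilon^3n}$. ∎

### Proof of Theorem 3

Take $\alpha=(1/3,1/3,1/3,0,\dots,0)$ and $u_i=\beta_i-\alpha$. Let $\theta_0=\alpha$, and for $i\ge1$ let
$$\theta_i=\alpha+t_i(e_1-e_2),\qquad t_i=\min\{\|u_i\|_\infty,1/3\}.$$
The pathwise assumption holds, and only the ratings $1,2,3$ occur.

Put $s_i=-u_{i,2}$ and $h_i=-u_{i,3}$. Both are at most $1/3$, and $u_{i,1}=s_i+h_i$. Therefore
$$g_i:=t_i-s_i\ge\min\{h_i^+,1/3-s_i\}\ge0 .$$
With $x_i=\mathbb Es_i$ and $\eta=\tilde w_{i+1}$, we have $x_1=0$ and
$$x_{i+1}=(1-\varepsilon\eta)x_i+\gamma\eta\,\mathbb Eg_i. \tag{4}$$
In particular $x_i\ge0$.

*The noise creates a drift.* Let $v_i^2=\sum_{j\le i}w_j^2/W_i^2\le1$. The indicators of $R_j=3$ are independent with mean $1/3$. So $h_i$ is centered, with $\mathbb Eh_i^2=2v_i^2/9$ and $\mathbb Eh_i^4\le Cv_i^4$. Hölder's inequality gives $\mathbb Eh_i^+\ge c_1v_i$ for an absolute constant $c_1>0$.

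If $t_i\le1/6$, then $s_i\le1/6$ and $g_i\ge h_i^+/2$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb Eg_i\ge\tfrac12v_i\big(c_1-\sqrt{6\,\mathbb Et_i}\big).$$
Let $c_2=c_1^2/24$ and $b=c_2/8$. If $\mathbb Et_i\le c_2$, then $\mathbb Eg_i\ge c_1v_i/4$. If $\mathbb Et_i>c_2$ and $x_i\le b$, then $\mathbb Eg_i=\mathbb Et_i-x_i\ge c_2/2$. In both cases, $x_i\le b$ implies $\gamma\,\mathbb Eg_i\ge2bv_i$.

*A potential.* Let $\Psi_i=x_i/b+v_i$, so $\Psi_1=1$. From $v_{i+1}^2=(1-\eta)^2v_i^2+\eta^2$ we get
$$v_{i+1}\ge(1-\eta)v_i+\frac{\eta^2}{2v_i+\eta}.$$
If $x_i\le b$, then (4) yields
$$\Psi_{i+1}-\Psi_i\ge-\frac{\varepsilon\eta x_i}b+\eta v_i+\frac{\eta^2}{2v_i+\eta}\ge-\frac{\varepsilon\eta x_i}b+\frac{\eta^{3/2}}2\ge-\Big(\frac{\varepsilon x_i}b\Big)^3 .$$
The second step treats $v_i\ge\sqrt\eta/2$ and $v_i<\sqrt\eta/2$ separately, and the third minimizes over $\eta$. Here $x_i/b\le\min\{\Psi_i,1\}$. If instead $x_i>b$, then (4) gives $\Psi_{i+1}\ge1/2$.

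The map $t\mapsto t-\varepsilon^3t^3$ increases on $[0,1]$. So in every case $\psi_i=\min\{\Psi_i,1/2\}$ obeys $\psi_{i+1}\ge\psi_i-\varepsilon^3\psi_i^3$. Hence $\psi_{i+1}^{-2}\le\psi_i^{-2}+3\varepsilon^3$, and $\Psi_n\ge(4+3\varepsilon^3n)^{-1/2}$. Finally, $\mathbb E\|u_n\|_\infty\ge\max\{x_n,c_1v_n\}\ge c\Psi_n$. ∎

### Proof of Theorem 4

Let $d=M-1$, and let $B_2$ be the Euclidean unit ball of $\mathbb R^d$. Call a convex body $B$ *round* if $d^{-1/2}B_2\subset B\subset B_2$, and write $h_B(u)=\max_{b\in B}b\cdot u$. We use two classical facts.

- (John.) Every origin-symmetric convex body is an invertible linear image of a round one.
- (Bronshteyn–Ivanov [19].) For $j\ge1$ and $\tau\le1$, every nonempty compact convex subset of a unit ball in $\mathbb R^j$ is within Hausdorff distance $\tau$ of the convex hull of at most $C_j\tau^{-(j-1)/2}$ of its points.

**Step 1: approximate gradients with short descriptions.** Fix $\tau=2^{-L}$, and let $\Gamma=B_2\cap\frac{\tau}{4d}\mathbb Z^d$. Take nonempty sets $S_0,\dots,S_L\subset\Gamma$. For a unit vector $u$, let $T_l(u)$ be the mean of the points $b\in S_l$ with weights proportional to
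$$\Big(\tau+b\cdot u-\max_{b'\in S_l}b'\cdot u\Big)^+ .$$
Then $T_l$ is continuous and $T_l(u)\cdot u\ge\max_{b\in S_l}b\cdot u-\tau$.

Put $G_{-1}=0$. Obtain $G_l(u)$ by moving from $G_{l-1}(u)$ straight toward $T_l(u)$, stopping on arrival or after distance $4\cdot2^{-l}$. Thus $G_l$ is continuous and depends only on $S_0,\dots,S_l$, and $|G_l-G_{l-1}|\le4\cdot2^{-l}$.

**Lemma 1.** *There is a constant $C_0=C_0(M)$ with the following property. For every round $B$ there are sets with $|S_l|\le C_02^l\tau^{-\nu}$ such that, for all unit $u$,*
$$G_L(u)\in B\qquad\text{and}\qquad G_L(u)\cdot u\ge h_B(u)-4\tau .$$

*Proof.* Slice $B$ by all hyperplanes on which some coordinate is a multiple of $2^{-l}/(2\sqrt d)$. There are at most $C2^l$ nonempty slices, and every segment in $B$ of length at least $2^{-l}/2$ meets one. Approximate each slice within $\tau/2$ by the hull of at most $C\tau^{-\nu}$ of its points. For $d=1$ the slices are single points.

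Replace each chosen point $b$ by a point of $\Gamma\cap B$ within distance $\tau/2$. One exists in the ball of radius $\tau/(4\sqrt d)$ around $(1-\tau/4)b$. The resulting points form $S_l$.

Fix $u$ and a maximizer $b^*\in B$ of $b\cdot u$. Write $\operatorname{gap}(b)=(b^*-b)\cdot u$. If $b\in B$ and $|b-b^*|\ge2^{-l}$, then the half of the segment $[b^*,b]$ next to $b^*$ meets a slice. Therefore
$$\operatorname{gap}(T_l)\le\operatorname{gap}(b)/2+2\tau . \tag{5}$$
Let $K=\{b\in B:\operatorname{gap}(b)\le4\tau\}$ and $D=\max_{b\in K}|b-b^*|$.

- If $2^{-l}\le D$, then (5), applied to a farthest point of $K$, gives $T_l\in K$.
- If $2^{-l}>D$, then $|T_l-b^*|<2^{-l}$. Otherwise (5) with $b=T_l$ would put $T_l$ in $K$ at distance greater than $D$ from $b^*$.

Let $l^*$ be the first $l\le L$ with $2^{-l}\le D$, or $L$ if there is none. In both cases $T_{l^*}\in K$. For $1\le l\le l^*$, both $T_{l-1}$ and $T_l$ lie within $2^{-(l-1)}$ of $b^*$. Also $|T_0|\le1$. So no move up to level $l^*$ is cut short, and $G_{l^*}=T_{l^*}\in K$. Every later move goes toward a point of the convex set $K$. Hence $G_L\in K$. ∎

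**Step 2: the tests.** Take $1/n$-nets of $\mathcal O$ and of the linear maps $V\to\mathbb R^d$ of operator norm at most $\sqrt d$. Their sizes are at most $n^C$. For each $\tau=2^{-L}\in[1/(16\sqrt d\,n),1]$ and $l\le L$, let $\mathcal G_{\tau,l}$ consist of the continuous fields
$$f(x)=\min\{1,n|v|\}\,\hat A^{\top}(G_l-G_{l-1})(v/|v|),\qquad v=v(x)=\hat A(x-\hat\alpha),$$
with $f(x)=0$ when $v=0$. Here $\hat A$ and $\hat\alpha$ range over the nets, and $S_0,\dots,S_l$ range over all sets of the sizes allowed in Lemma 1. Then
$$|f|\le b_f:=4\sqrt d\,2^{-l},\qquad\ln|\mathcal G_{\tau,l}|\le C2^l\tau^{-\nu}\ln n .$$
There are at most $C\ln^2n$ classes, which we treat as disjoint. Divide a unit mass equally among the classes, and then equally within each class. Let $\pi_f$ be the mass of $f$, and put
$$\ell_f=1+\ln(1/\pi_f),\qquad\lambda_f=\frac{\min\{1,\sqrt{\ell_f/n}\}}{3b_f}.$$

**Step 3: the rule.** For $i<n$ define
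$$U_f(i)=\pi_f\prod_{j<i}\big(1+\lambda_ff(\beta_j)\cdot(\beta_j-e_{R_{j+1}})\big),\qquad F_i=\sum_fU_f(i)\lambda_ff .$$
Let $\beta_i$ be a fixed point of $x\mapsto\operatorname{Proj}_{\mathcal O}(x-F_i(x))$, which exists by Brouwer's theorem. Finally, let $\beta_n=\frac1n\sum_{i<n}\beta_i$.

The fixed point satisfies $F_i(\beta_i)\cdot(\beta_i-y)\le0$ for all $y\in\mathcal O$. So $\sum_fU_f(i)$ never increases. Every factor in the product lies in $[1/2,3/2]$, and hence $0<U_f(n)\le1$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get, for every rating sequence,
$$\sum_{i<n}f(\beta_i)\cdot(\beta_i-e_{R_{i+1}})\le\min\Big\{\frac{\ell_f}{\lambda_f}+2\lambda_fb_f^2n,\ \sqrt2\,b_fn\Big\}\le4b_f\sqrt{n\ell_f}. \tag{6}$$

**Step 4: comparison with the true norm.** We may assume $t\ge1/n$, since smaller $t$ changes the left side of (2) by at most 1. Choose $\tau=2^{-L}$ with $t/(16\sqrt d)<\tau\le t/(8\sqrt d)$.

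John's theorem, applied to the dual unit ball, gives $\|u\|=h_B(Au)$ with $B$ round. Since $|Au|\le\sqrt d\,\|u\|\le\sqrt d\,|u|$, the nets contain approximations $\hat A$ and $\hat\alpha$ of $A$ and $\alpha$. For these, $|h_B(v(x))-\|x-\alpha\||\le C/n$ on $\mathcal O$.

Take the sets of Lemma 1 for $B$, and let $g=f_0+\dots+f_L$ be the sum of the corresponding tests. Then $g(x)=\hat A^\top b$ for some $b\in B$ with
$$b\cdot v(x)\ge h_B(v(x))-4\tau|v(x)|-2/n .$$
Also $b\cdot v(p)\le h_B(v(p))$ and $|v|\le\sqrt d\,h_B(v)$. Hence, for all $x,p\in\mathcal O$,
$$g(x)\cdot(x-p)\ge(1-t/2)\|x-\alpha\|-\|p-\alpha\|-C/n. \tag{7}$$

There are finitely many sums with one test from each level. Taking the first that satisfies (7) makes $g$ a measurable function of the hidden variables. Summing (6) over the levels gives
$$\sum_{i<n}g(\beta_i)\cdot(\beta_i-e_{R_{i+1}})\le C\sum_{l\ge0}2^{-l/2}\sqrt{\tau^{-\nu}n\ln n}.$$
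Under expectation we may replace $e_{R_{i+1}}$ by $p_i$, and (7) then gives (2).

Taking $t=\varepsilon$ and using (1) and convexity gives (3). If the norm is known, keep only its own sets $S_l$. Then $\ln|\mathcal G_{\tau,l}|\le C\ln n$, which gives $\nu=0$. ∎

### Proof of Theorem 5

We use the bound $\mathrm{KL}(p\,\|\,p')\le2M|p-p'|^2$, valid when all coordinates of $p'$ are at least $1/(2M)$.

**A two-point environment.** Fix a unit vector $u\in V$ and $r\le1/(2M)$. Use the Euclidean norm, and let $\alpha=o\pm ru$ with a fair sign. Let $\theta_i$ be the projection of $\beta_i$ onto the segment between these two points. The pathwise assumption holds.

Given the past, the two possible rating laws differ by $2\varepsilon ru$. For $r=c\min\{1,1/(\varepsilon\sqrt n)\}$, the chain rule and Pinsker's inequality put the two laws of the history within total variation $1/2$. Hence
$$\mathbb E\|\beta_i-\alpha\|\ge r/2\qquad(i\le n). \tag{8}$$
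This proves the theorem when $M\le3$ or when $\varepsilon$ exceeds a constant $\varepsilon_0(M)$. From now on, $k=M-3\ge1$ and $\varepsilon\le\varepsilon_0$.

**Step 1: the walk.** Fix a smooth function $\chi:\mathbb R^k\to[0,1]$ that equals 1 on $|y|\le1/4$ and is supported in $|y|<1/2$. Let $\Lambda\ge16$ bound the operator norm of its Hessian. Set
$$\rho=32\varepsilon,\qquad\delta=\sqrt{\Lambda\rho},$$
and choose $\varepsilon_0$ so that $\delta\le1/100$.

Run a simple random walk $Y$ on $\delta\mathbb Z^k$ from 0, and stop it when $|Y|\ge1/8$. Let $a$ be its final position. Let $y_1,\dots,y_J$ be the distinct sites it visits, in order of first visit, and put $y_j=a$ for $j>J$. Each $y_j$ is the position of the walk at a stopping time.

Let $T=\lfloor\delta^{-2}/256\rfloor$. By Doob's inequality, the walk stops by time $T$ with probability at most $64T\delta^2\le1/4$.

For the unstopped walk, let $I$ count the pairs $0\le s,t<T$ with $Y_s=Y_t$. The standard bound $\mathbb P[Y_t=0]\le C(t+1)^{-k/2}$ gives $\mathbb EI\le CT\sum_{t=1}^Tt^{-k/2}$. With probability at least $3/4$ we have $I\le4\,\mathbb EI$. By Cauchy–Schwarz, at least $T^2/I$ sites are visited before time $T$. Since $T\asymp1/\varepsilon$, there is a positive integer $N\ge cN_M$ with
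$$\mathbb P[J\ge N]\ge1/2. \tag{9}$$

**Step 2: the norm.** Independently of the walk, draw independent fair signs $\sigma$ and $\xi_w$, one for each $w\in\delta\mathbb Z^k$ with $|w|\le1/8+\delta$. Define the ripples
$$H(y)=\rho\sum_w\xi_w\,\chi\big((y-w)/\delta\big).$$
The summands have disjoint supports. So $|H|\le\rho$, and the Hessian of $H$ has norm at most 1. The function $H(\cdot+a)$ vanishes for $|y|\ge1/2$.

For $(s,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R$, put
$$Q(s,y)=\inf_{t>|s|}\Big(t+\frac{|y|^2}t\Big),\qquad h(s,y)=sH(y/s+a),$$
with $h(0,y)=0$, and
$$F(s,y,z)=Q(s,y)+|z-h(s,y)| .$$
The function $Q$ is a norm, its convexity coming from partial minimization of a jointly convex function. Moreover $Q(1,y)=1+|y|^2$ for $|y|\le1$, and $Q(1,y)=2|y|$ otherwise.

We check that $F$ is a norm. The functions $Q(1,\cdot)\pm H(\cdot+a)$ are convex, by the Hessian bound on $|y|<1$ and because $H(\cdot+a)$ vanishes on $|y|\ge1/2$. Their perspectives $Q\pm h$ are therefore convex on $s>0$. Since $h$ is odd, they are also convex on $s<0$. Near a point $(0,y)$ with $y\ne0$ they equal $Q$.

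So $Q\pm h$ are continuous and locally convex away from the origin. In dimension $1+k\ge2$, every segment is a limit of segments that avoid the origin, so they are convex. Thus
$$F=\max\{Q-h+z,\ Q+h-z\}$$
is convex. It is also even, positively homogeneous, and positive away from 0.

Since $|h|\le\rho|s|\le\rho Q$, the norm $F$ is within relative error $\rho=32\varepsilon$ of the fixed norm $Q+|z|$, which is even in $s$. Also $F(u)\le4|u|$.

**Step 3: the environment.** Identify $V$ isometrically with $\mathbb R\times\mathbb R^k\times\mathbb R$. Put
$$r=\min\Big\{\frac1{8M},\ \frac1\rho\sqrt{\frac N{16Mn}}\Big\},\qquad[s,y,z]=o+r(s,y,z).$$
The truth and the norm are
$$\alpha=[\sigma,a,0],\qquad\|(s,y,z)\|=\tfrac14F(-\sigma s,y,z).$$
Consequently
$$\big\|[s,y,z]-\alpha\big\|=\tfrac r4F(1-\sigma s,\ y-a,\ z). \tag{10}$$

Let $m=\lceil n/N\rceil$. Phase $j\le N$ consists of the times $(j-1)m\le i<jm$. In this phase set
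$$p_i=[0,\ y_j,\ \rho\xi_{y_j}],\qquad\theta_i=\alpha+(p_i-\alpha)/\gamma .$$
The points $\alpha$, $p_i$ and $\theta_i$ lie within $4r$ of $o$, so all their coordinates are at least $1/(2M)$. Generate the ratings from the $p_i$ using independent uniform variables.

**Step 4: the error.** The ratings, displays, walk and ripples are jointly independent of $\sigma$. Write $\beta_i=[s,y,z]$ and average (10) over $\sigma$. Convexity of $F$ gives
$$\tfrac4r\,\mathbb E\|\beta_i-\alpha\|\ge\mathbb E\big[Q(1,y-a)+|z-H(y)|\big]\ge1. \tag{11}$$
For $i=n$ this says $\mathbb E\|\beta_n-\alpha\|\ge r/4$, which is the claimed bound.

**Step 5: Assumption 1.** Let $i<n$ lie in phase $j$. Since $H(y_j)=\rho\xi_{y_j}$ and $|y_j-a|\le1/2$,
$$\tfrac4r\|p_i-\alpha\|=Q(1,y_j-a)\le2. \tag{12}$$
For every $y$,
$$Q(1,y-a)\ge Q(1,y_j-a)+2(y_j-a)\cdot(y-y_j)+\min\{|y-y_j|,1/2\}^2 .$$
This is an equality when $|y-y_j|\le1/2$. It extends outward because the excess of a convex function over a tangent plane is nondecreasing along rays from the point of tangency.

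Condition on the signs, the uniform variables, the rule's seed, and the walk up to the stopping time that defines $y_j$. These determine $\beta_i$. By optional stopping, the conditional mean of $a$ is $y_j$, so the linear term has mean zero. By (11) and (12),
$$\tfrac4r\,\mathbb E\big[\|\beta_i-\alpha\|-\|p_i-\alpha\|\big]\ge\mathbb E\big[\min\{|y-y_j|,1/2\}^2+|z-H(y)|\big]\ge\rho\,\mathbb P[z\xi_{y_j}\le0].$$
For the last step, if $|y-y_j|>\delta/4$ then the first term is at least $\delta^2/16\ge\rho$. Otherwise $H(y)=\rho\xi_{y_j}$.

To bound the probability, condition instead on a walk with $J\ge N$, on all signs other than $\xi_{y_j}$, on the seed, and on the ratings of earlier phases. The site $y_j$ is new, so $\xi_{y_j}$ is still a fair sign. It influences $\beta_i$ only through at most $m-1\le n/N$ ratings.

The two laws of these ratings have divergence at most $2M(2r\rho)^2n/N\le1/2$, and hence total variation at most $1/2$. So the conditional probability of $z\xi_{y_j}\le0$ is at least $1/4$. Together with (9), this gives
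$$\mathbb E\|\beta_i-\alpha\|-\mathbb E\|p_i-\alpha\|\ge r\rho/32=r\varepsilon. \tag{13}$$

By (12), $\mathbb E\|p_i-\alpha\|\le r/2$. Since $\gamma\ge1/2$, (13) yields
$$\gamma\,\mathbb E\|\beta_i-\alpha\|\ge\mathbb E\|p_i-\alpha\|-\varepsilon r/2+\gamma\varepsilon r\ge\mathbb E\|p_i-\alpha\|=\gamma\,\mathbb E\|\theta_i-\alpha\| .$$
This is Assumption 1. ∎

### Proof of Theorem 6

*Upper bounds.* For $M\le4$, take $t=n^{-1/\kappa_M}$ in (2) and add back $(t/2)\sum_{i<n}\|\beta_i-\alpha\|\le tn$.

For any $M$, let $\beta_{i+1}=(1-\eta)\beta_i+\eta e_{R_{i+1}}$ with $\eta=n^{-2/3}$. Write $\beta_i-\alpha=A_i+Z_i$, where $Z_0=0$ and
$$A_{i+1}=(1-\eta)A_i+\eta(p_i-\alpha).$$
Then $\mathbb E|Z_i|^2\le\eta$, and $\|A_i\|-\|p_i-\alpha\|\le(\|A_i\|-\|A_{i+1}\|)/\eta$. Summing over $i$ bounds the regret by $\sqrt2/\eta+n\sqrt\eta\le3n^{2/3}$.

*Lower bounds.* For $M\le3$, use the two-point environment with $\gamma=0$. Then $p_i=\alpha$, and (8) gives expected regret at least $c\sqrt n$.

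For $M\ge4$, use the walk environment with $\varepsilon=\varepsilon_0n^{-1/\kappa_M}$. Then $r\ge c/\sqrt{\ln n}$, and (13) gives expected regret at least $nr\varepsilon$.

In both cases the hidden variables fix $\alpha$, the norm and the whole sequence $(p_i)$ in advance. For each rule, some realization of them has regret at least the average. ∎
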